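\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Gaussian Wiretap Multiple-Access Channel with Compromised Users: Capacity Within a Constant Gap for Almost All Gains}
\author{Claude}
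\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real $K$-user Gaussian wiretap multiple-access channel when the eavesdropper also learns the messages and transmitted signals of up to $T\le K-2$ users. The compromised users follow the protocol, and the legitimate parties do not know who they are. The gains are fixed and known, and every user has power $P$. The alignment schemes that are optimal for $T=0$ protect each sub-message by one jamming codeword, and their secrecy proofs fail once that codeword is disclosed. For every such $T$ and almost all gains, we determine the secrecy capacity region to within a constant gap. In particular, the sum secure capacity is
$\frac{K(K-T-1)}{K(K-T-1)+1}\cdot\frac12\log P+O(1)$.
Above a power threshold that depends on the gains, the gap depends only on $K$ and on the range of the gain magnitudes. Thus $K/(K+1)$ secure degrees of freedom remain even when all but two users may be compromised. The scheme approximates the gain ratios by algebraic numbers of bounded degree and uses nested lattice codes over the field they generate. One lattice equation determines all message codewords through the Chinese remainder theorem, while any $K-T$ jamming codewords cover the eavesdropper's signal set up to a constant rate.
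\end{abstract}

\section{Introduction}\label{sec1}
On the $K$-user Gaussian wiretap multiple-access channel (GW-MAC), structured codes make the secure rate grow with $\log(\mathrm{SNR})$, which the i.i.d.\ Gaussian codes of \cite{tekin} do not. Bagherikaram \textit{et al.}\ \cite{bagheri} obtained $\frac{K-1}{K}$ sum secure degrees of freedom (s.d.o.f.) by real alignment. Xie and Ulukus added structured cooperative jamming and proved that the optimum is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains \cite{xie}. They later found the whole s.d.o.f.\ region \cite{xieregion}.

At finite SNR, Babaheidarian and Salimi \cite{cheap} applied the compute-and-forward framework \cite{nazer,ordentlich} to this channel. Babaheidarian, Salimi and Papadimitratos \cite{source} then combined it with cooperative jamming. Their receiver decodes $K(K-1)+1$ integer equations, and their rate attains the optimal s.d.o.f.\ for generic gains. Fritschek and Wunder \cite{fritschek} gave two-user bounds for unequal link strengths. For related channels without secrecy, alignment gives constant-gap results outside an outage set of gains \cite{niesen,ordentlich}.

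The secrecy proof of \cite{source} relies on every transmitter. It splits the eavesdropper's observation into $K$ aligned sums and applies the crypto lemma to each, with one user's jamming codeword as the only key. If that user is compromised, a sum of the \emph{other} users' sub-messages loses its protection. Two earlier models address untrusted users. The individual secrecy constraint of Tekin and Yener \cite{tekinind} reveals the codewords of all other users; this is the case $T=K-1$, in which the rates stay bounded. Banawan and Ulukus \cite{banawan} study users who deviate from the jamming protocol, and the responses of the remaining users. We ask instead for one code that is secure against every coalition of at most $T$ users. To our knowledge, even the s.d.o.f.\ were unknown for $1\le T\le K-2$.

In this paper, we find how far the guarantee of \cite{source} can be strengthened in this direction, and at what price. We give a converse for all nonzero gains and a scheme that meets it within a constant for almost all gains, with no outage set of positive measure. Like the schemes of \cite{he,source}, ours has an inner lattice layer and an outer random layer. Its main new ingredient is an approximation lemma: a generic vector of gain ratios is, to noise-level precision, a vector of algebraic numbers with coprime numerators and no small linear relations.

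Several ideas are borrowed. The converse adapts the two lemmas of \cite{xie}. Lattices over number fields were used for wiretap coding in \cite{oggier}, and a channel-dependent choice of a quadratic ring appears in \cite{huang}. Averaging over linear codes follows \cite{loeliger}, and the use of coprime moduli against coalitions recalls the threshold scheme of \cite{asmuth}. The approximation lemma uses transference in the manner of Davenport and Schmidt \cite{davenport}, and the Harder--Narasimhan uniqueness argument as applied to lattices in \cite{grayson}.

Section~\ref{sec2} gives the model and Section~\ref{sec3} states the results. The scheme and its security are treated in Section~\ref{sec4}, and the converse in Section~\ref{sec5}. Section~\ref{sec6} concludes. The corollaries and two supplementary lemmas are proved in the Appendix.

\section{System model}\label{sec2}
Over $N$ channel uses, the receiver and the eavesdropper observe
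\begin{equation}
\by=\sum_{i=1}^K h_i\bx_i+\bz,\qquad \by_E=\sum_{i=1}^K g_i\bx_i+\bz_E .
\end{equation}
The noise entries are independent standard Gaussians. The gains are real, fixed and known to all parties. We fix $B>1$ such that
\begin{equation}\label{range}
1/B\le |h_i|,|g_i|\le B\qquad\text{for all } i .
\end{equation}
User $i$ has a message $W_i$, uniform on a set of size $\lceil 2^{NR_i}\rceil$, and a stochastic encoder with $\|\bx_i\|^2\le NP$. The messages and the users' private randomness are mutually independent.

Fix $0\le T\le K-2$ and write
\begin{equation*}
m=K-T,\qquad s_i=g_i/h_i,\qquad L=\tfrac12\log P,\qquad R_\Sigma=\textstyle\sum_iR_i .
\end{equation*}
Logarithms are to base two. The set $S$ of uncompromised users can be any subset of $\{1,\dots,K\}$ with $|S|\ge m$.

\begin{defi}[Achievable rates with $T$ compromised users]
A tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $N$, there is a code such that the receiver recovers all $K$ messages with error probability at most $\epsilon$, and
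\begin{equation}\label{secrecy}
I(W_S;\by_E,W_{S^c},\bx_{S^c})\le N\epsilon\qquad\text{for every $S$ with } |S|\ge m .
\end{equation}
It is achievable with \emph{strong secrecy} if $N\epsilon$ can be replaced by $\epsilon$. The sum secure capacity $C_T(P)$ is the supremum of $R_\Sigma$ over achievable tuples.
\end{defi}

For $T=0$ this is the model of \cite{source}. By independence, the left side of (\ref{secrecy}) equals $I(W_S;\by_{E,S})$, where
\begin{equation*}
\by_{E,S}=\sum_{i\in S}g_i\bx_i+\bz_E .
\end{equation*}
Throughout, the constants in $O(\cdot)$ depend only on $K$ and $B$.

\section{Main results}\label{sec3}
Define the polytope
\begin{equation}
\mathcal D=\Big\{\mathbf d\in\mathbb R_{\ge0}^K:\ d_i\le (m-1)\Big(1-\sum_{j=1}^K d_j\Big)\ \text{for all } i\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let $K\ge2$ and $0\le T\le K-2$.

(a) There is a constant $c=c(K,B)$ with the following property. For Lebesgue-almost every $(\mathbf h,\mathbf g)$ satisfying (\ref{range}), there is $P_0=P_0(\mathbf h,\mathbf g)\ge1$ such that, for all $P\ge P_0$ and $\mathbf d\in\mathcal D$, the rates
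\begin{equation}
R_i=\max\{d_iL-c,\,0\},\qquad i=1,\dots,K,
\end{equation}
are achievable with strong secrecy.

(b) For all gains satisfying (\ref{range}) and all $P>0$, every achievable tuple satisfies, for all $i$,
\begin{equation}\label{outer}
R_i\le(m-1)\Big(\tfrac12\log(1+\|\mathbf h\|^2P)-R_\Sigma\Big)+\tfrac m2\log(1+B^4).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor1}
For almost all gains and $P\ge P_0$, the inner and outer bounds of Theorem~\ref{main} differ by $O(1)$ bits per user, and
\begin{equation}\label{sumcap}
C_T(P)=\frac{K(K-T-1)}{K(K-T-1)+1}\cdot\frac12\log P+O(1).
\end{equation}
Both statements hold for all $P\ge1$ if the constant is allowed to depend on the gains.
\end{corollary}

\begin{remark}
The constant $c$ given by our proof is very large, and the proof gives no effective bound on $P_0$. We do not claim a numerical improvement over \cite{source} at practical SNR.
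\end{remark}

\begin{corollary}\label{cor2}
For almost all gains, the s.d.o.f.\ region with $T$ compromised users is $\mathcal D$, and the sum s.d.o.f.\ is $\frac{K(K-T-1)}{K(K-T-1)+1}$.
\end{corollary}

\begin{remark}
For $T=0$, this is the region of \cite{xieregion}. Protection against coalitions is cheap. With ten users, the sum s.d.o.f.\ is $90/91$ for $T=0$, $40/41$ for $T=5$, and $10/11$ for $T=8$. In general $T=K-2$ gives $\frac K{K+1}$, which exceeds the $\frac{K-1}K$ attained in \cite{bagheri,cheap} with no compromised user.
\end{remark}

\section{The achievability scheme and analysis of security}\label{sec4}
We begin with an informal example, which is not used in the proofs. Suppose the $s_i$ are proportional to pairwise coprime integers $a_i$ of size about $a^{m-1}$. Let $h_ix_i$ be proportional to $u_i+t_i/a_i$, where $t_i\in\{0,\dots,a_i-1\}$ is a message symbol and $u_i\in\{1,\dots,a\}$ is a jamming symbol. The receiver's sum takes about $a^{K(m-1)+1}$ values, and its fractional part determines every $t_i$. The eavesdropper's sum $\sum_i(a_iu_i+t_i)$ is an integer of size about $a^m$. If the $a_i$ have no small linear relation, then any $m$ jamming symbols already spread it over about $a^m$ values. These counts give the ratio in (\ref{sumcap}).

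Generic gains are too far from such integer vectors for the example to apply. We therefore replace $\mathbb Z$ by the integers of a number field that changes with $P$.

\subsection*{Algebraic approximation of the gains}
Let $F$ be a number field of degree $\nu$ with ring of integers $\OO$. We write $\Nm$ for the norm of a fractional ideal, $\fp$ for a nonzero prime ideal, and $\sigma$ for any of the $\nu$ embeddings $F\to\mathbb C$. Let $V\subseteq F^m$ be a subspace of dimension $j$, and let $\mathbf w=(w_I)_{|I|=j}$ list the $j\times j$ minors of a basis. The height of $V$ is
\begin{equation}\label{height}
\hgt_F(V)=\sum_\sigma\log\|\sigma\mathbf w\|_2-\sum_\fp\min_I\ord_\fp(w_I)\log\Nm\fp ,
\end{equation}
and $\hgt_F(0)=0$. We use the following standard facts.
\begin{itemize}
\item[(H1)] The height is nonnegative and independent of the basis. It is invariant under automorphisms of $F$, and it is multiplied by $[E:F]$ on extending scalars to $E$. Only finitely many subspaces of $F^m$ have height below a given bound \cite{schmidt}.
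\item[(H2)] Let $\delta_F$ be the covolume of $\OO$ in $F\otimes\mathbb R=\mathbb R^{r_1}\times\mathbb C^{r_2}$. Then $V\cap\OO^m$ is a lattice of rank $j\nu$ and covolume $\delta_F^{\,j}\,2^{\hgt_F(V)}$ \cite[Theorem~1]{schmidt}.
\item[(H3)] $\hgt_F(V+V')+\hgt_F(V\cap V')\le\hgt_F(V)+\hgt_F(V')$ \cite{vaaler}.
\end{itemize}

\begin{lemma}\label{approx}
For almost all gains satisfying (\ref{range}) and all sufficiently large $P$, there are a number field $F\subset\mathbb R$ of degree $\nu=O(1)$, nonzero $\theta_1,\dots,\theta_K\in F$, and pairwise coprime ideals $\fa_1,\dots,\fa_K\subseteq\OO$ with $\theta_i\OO=\fa_i\fa_K^{-1}$, such that the following hold with $\rho=\log\Nm\fa_K$.
\begin{itemize}
\item[(A1)] $|\theta_i-s_i/s_K|\le P^{-1/2}$ for all $i$.
\item[(A2)] $(2B^4)^{-1}\le|\sigma\theta_i|\le2B^4$ for all $i$ and $\sigma$. Hence $\log\Nm\fa_i=\rho+O(1)$.
\item[(A3)] $c_0L\le\rho\le L/(K+1)$, where $c_0=c_0(K)>0$.
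\item[(A4)] If $|S|=m$ and $V$ is a subspace of $\{x\in F^S:\sum_{i\in S}\theta_ix_i=0\}$, then $\hgt_F(V)\ge\frac{\rho}{m-1}\dim V-O(1)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~B. Property (A4) is the precise form of ``no small linear relation''.

\subsection*{Codebook construction and encoding strategy}
The projective map $\boldsymbol\tau\mapsto(m-1)\boldsymbol\tau/(1+(m-1)\sum_j\tau_j)$ carries $[0,1]^K$ onto $\mathcal D$ and segments onto segments. So $\mathcal D$ is the convex hull of the points $\mathbf d^A$, $A\subseteq\{1,\dots,K\}$, given by
\begin{equation}\label{vertex}
d_i^A=\frac{m-1}{|A|(m-1)+1}\quad(i\in A),\qquad d_i^A=0\quad(i\notin A).
\end{equation}
Time sharing with independent messages preserves strong secrecy. So does lowering a rate by treating part of a message as private randomness. It is therefore enough to treat $\mathbf d^A$ for a fixed nonempty $A$. Users outside $A$ only jam.

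Fix a large $P$ and take the data of Lemma~\ref{approx}. Put
\begin{equation*}
\mu=\frac{\rho}{m-1},\qquad \fa_A=\prod_{i\in A}\fa_i,\qquad \fa=\prod_{i=1}^K\fa_i,\qquad r_0=4KB^4 .
\end{equation*}
For a fractional ideal $\fc$, let $\fc[Q]=\{x\in\fc:|\sigma x|\le Q\text{ for all }\sigma\}$. We make three choices, in this order.
\begin{enumerate}
\item Take $Q$ large, and put $\lambda=\log(Q^\nu/\delta_F)$. In particular $\lambda>\mu$.
\item Take a prime ideal $\fq\nmid\fa$ at which every nonzero determinant of size at most $K$ with entries in $\fa^{-1}[r_0Q]$ is a unit. This excludes finitely many primes. Let $q=\Nm\fq$, and let $\OO_\fq\subset F$ be the local ring at $\fq$. It contains $\fa^{-1}$ and all $\theta_i$.
\item Take $n$ large, and put
\begin{equation}\label{nprime}
k=\Big\lceil\frac{n(\lambda-\mu)}{\log q}\Big\rceil,\qquad n'=\Big\lceil\frac{n(\mu+|A|\rho)}{L}\Big\rceil .
\end{equation}
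By (A3), $c_0n\le n'\le n$.
\end{enumerate}
For a matrix $G\in\mathbb F_q^{k\times n}$, define
\begin{equation*}
\mathcal M=\{\bx\in\OO_\fq^n:G(\bx\bmod\fq)=0\},\qquad \Lambda(\fc,r)=\mathcal M\cap\fc[rQ]^n .
\end{equation*}
The set $\mathcal M$ is an additive group and is closed under multiplication by each $\theta_i$. Let $\pi:F^n\to\mathbb R^{n'}$ keep the first $n'$ coordinates, read as real numbers.

\begin{lemma}\label{count}
For $Q$ and then $n$ large enough, there is a matrix $G$ such that:
\begin{itemize}
\item[(C1)] $\log|\Lambda(\fc,r)|=n(\mu-\log\Nm\fc)+O(n)$ for $\fc\in\{\OO,\fa_1^{-1},\dots,\fa_K^{-1}\}$ and $1\le r\le r_0$.
\item[(C2)] At most $2^{O(n)}$ points $\bx\in\Lambda(\fa_A^{-1},4K)$ satisfy $\|\pi(\bx)\|_\infty\le2BQ/\sqrt P$.
\item[(C3)] For every $S$ with $|S|=m$, at most $2^{O(n)}$ tuples $(\bx_i)\in\Lambda(\OO,2)^S$ satisfy $\sum_{i\in S}\theta_i\bx_i=0$.
\end{itemize}
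\end{lemma}

The proof is in Appendix~C. The implied constants do not depend on $P$, $F$, $Q$ or $\fq$.

All users share the jamming codebook $\mathcal J=\Lambda(\OO,1)$. For $i\in A$, the inner message codebook $\mathcal L_i$ contains one point of $\Lambda(\fa_i^{-1},1)$ from each coset of $\OO^n$ that meets this set. For $i\notin A$, put $\mathcal L_i=\{0\}$. Two points of $\Lambda(\fa_i^{-1},1)$ in the same coset differ by a point of $\Lambda(\OO,2)$. Thus (C1) gives
\begin{equation}\label{sizes}
\log|\mathcal J|\ge n\mu-O(n),\qquad \log|\mathcal L_i|\ge n\rho-O(n)\quad(i\in A).
\end{equation}

An inner block occupies $n'$ channel uses. To send $\bt_i\in\mathcal L_i$, user $i$ draws a fresh $\bu_i$ uniformly from $\mathcal J$ and transmits
\begin{equation}
\bx_i=\frac{\alpha}{h_i}\,\pi(\bt_i+\bu_i),\qquad \alpha=\frac{\sqrt P}{2BQ}.
\end{equation}
Every entry has magnitude at most $\sqrt P$, so the power constraint holds. In the next two subsections we consider one inner block, with the $\bt_i$ independent and uniform.

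\subsection*{Decoding strategy}
The receiver observes $\by=\alpha\pi(\bv)+\bz$, where
\begin{equation*}
\bv=\sum_{i=1}^K(\bt_i+\bu_i)\in\Lambda(\fa_A^{-1},2K).
\end{equation*}
This one equation determines all the $\bt_i$. Indeed, suppose $(\bt_i)$ and $(\bt_i')$ give the same $\bv$ for some jamming codewords. Then $\sum_i(\bt_i-\bt_i')\in\OO^n$. By coprimality, the entries of $\bt_i-\bt_i'$ lie in
\begin{equation*}
\fa_i^{-1}\cap\prod_{j\ne i}\fa_j^{-1}=\OO .
\end{equation*}
Hence $\bt_i=\bt_i'$ by the definition of $\mathcal L_i$.

Let $\bar\bv=\lfloor\alpha\pi(\bv)\rfloor$, taken entrywise. Two values of $\bv$ with the same $\bar\bv$ differ by a point counted in (C2), so $H(\bv|\bar\bv)=O(n)$. Each entry of $\lfloor\by\rfloor-\bar\bv-\lfloor\bz\rfloor$ is $0$ or $1$, so $H(\bar\bv|\by)\le H(\lfloor\bz\rfloor)+n'=O(n)$. Therefore
\begin{equation}\label{rel}
H(\bt_A|\by)\le H(\bv|\by)=O(n).
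\end{equation}

\subsection*{Leakage of the inner code}
Let $|S|\ge m$ and define $\bxi=\sum_{i\in S}\theta_i(\bt_i+\bu_i)$. Since $\theta_i\fa_i^{-1}=\fa_K^{-1}$ for every $i$, (A2) shows that $\bxi\in\Lambda(\fa_K^{-1},r_0)$. By (C1),
\begin{equation}\label{up}
H(\bxi)\le n(\mu+\rho)+O(n)=nm\mu+O(n).
\end{equation}
Choose $S_0\subseteq S$ with $|S_0|=m$. By (C3), each fiber of the map $(\bu_i)_{i\in S_0}\mapsto\sum_{i\in S_0}\theta_i\bu_i$ on $\mathcal J^{S_0}$ has at most $2^{O(n)}$ points. Adding independent terms cannot reduce entropy, so (\ref{sizes}) gives
\begin{equation}\label{low}
H(\bxi|\bt_S)\ge H\Big(\sum_{i\in S_0}\theta_i\bu_i\Big)\ge m\log|\mathcal J|-O(n)\ge nm\mu-O(n).
\end{equation}
From (\ref{up}) and (\ref{low}), $I(\bt_S;\bxi)=O(n)$.

The actual observation is
\begin{equation*}
\by_{E,S}=\alpha s_K\pi(\bxi)+\mathbf e+\bz_E,\qquad \mathbf e=\alpha\sum_{i\in S}(s_i-s_K\theta_i)\,\pi(\bt_i+\bu_i).
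\end{equation*}
By (A1), $\|\mathbf e\|_\infty\le KB$. Writing $\mathsf h$ for differential entropy, we get
\begin{equation}\label{leak}
I(\bt_S;\by_{E,S})\le I(\bt_S;\bxi)+\mathsf h(\mathbf e+\bz_E)-\mathsf h(\bz_E)\le O(n)+\tfrac{n'}2\log(1+K^2B^2)=O(n).
\end{equation}

\subsection*{Outer code and proof of strong secrecy}
Let $\beta=O(n)$ bound the left sides of (\ref{rel}) and of (\ref{leak}) for all $S$. The inner code is now fixed, and we use it $b\to\infty$ times. For $i\in A$, put
\begin{equation*}
R_i'=\log|\mathcal L_i|-2\beta-2,
\end{equation*}
which is positive for large $P$ by (\ref{sizes}) and (A3). The outer codebook $\mathcal C_i$ has $\lceil2^{bR_i'}\rceil$ bins, each with $\lceil2^{b(\beta+1)}\rceil$ codewords drawn independently and uniformly from $\mathcal L_i^b$. User $i$ sends a uniformly chosen codeword from bin $W_i$.

For every nonempty $A'\subseteq A$, (\ref{rel}) gives
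\begin{equation*}
I(\bt_{A'};\by|\bt_{A\setminus A'})\ge\sum_{i\in A'}\log|\mathcal L_i|-\beta>\sum_{i\in A'}(R_i'+\beta+1).
\end{equation*}
By the random coding theorem for the memoryless multiple-access channel \cite{elgamal}, the expected error probability tends to zero.

Fix $S$ and $i\in S\cap A$, and put $\mathbf o_i=(\by_{E,S},\bt_{S\setminus\{i\}})$. Averaged over the other users' codebooks and messages, the channel from $\bt_i^b$ to $\mathbf o_i^b$ is memoryless, and
\begin{equation*}
I(\bt_i;\mathbf o_i)=I(\bt_i;\by_{E,S}|\bt_{S\setminus\{i\}})\le\beta .
\end{equation*}
Let $\imath$ be the information density of $b$ independent uses of this channel. Jensen's inequality, applied to the other codewords in the bin, gives the standard resolvability bound \cite{hou}:
\begin{align*}
I(W_i;\mathbf o_i^b|\mathcal C_i)&\le\mathbb E\log\big(1+2^{\imath-b(\beta+1)}\big)\\
&\le 2^{-b/2}\log e+(1+b\log|\mathcal L_i|)\Pr\big[\imath>b(\beta+\tfrac12)\big].
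\end{align*}
The $b$ summands of $\imath$ are i.i.d., are at most $\log|\mathcal L_i|$, and have mean at most $\beta$. By the Chernoff bound, the right side tends to zero.

Given $\bt^b_{S\setminus\{i\}}$, the other users' messages and codebooks are independent of $(W_i,\mathcal C_i,\by_{E,S}^b)$. The chain rule therefore yields
\begin{equation*}
I\big(W_S;\by^b_{E,S}\,\big|\,(\mathcal C_j)_{j\in A}\big)\le\sum_{i\in S\cap A}I(W_i;\mathbf o_i^b|\mathcal C_i)\longrightarrow0 .
\end{equation*}
There are finitely many sets $S$. Hence some sequence of codebooks drives the error probability and all the leakages to zero together. By (\ref{vertex})--(\ref{sizes}) and $n'\ge c_0n$, user $i\in A$ has rate
\begin{equation*}
\frac{R_i'}{n'}\ge\frac{n\rho-O(n)}{n'}\ge\frac{\rho L}{\mu+|A|\rho}-O(1)=d_i^AL-O(1)
\end{equation*}
when $n$ is large. This proves Theorem~\ref{main}(a).\hfill$\blacksquare$

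\section{The converse}\label{sec5}
We apply the method of \cite{xie} to a smallest set of uncompromised users. Put
\begin{equation*}
C=\tfrac12\log(1+\|\mathbf h\|^2P),\qquad \kappa=\tfrac12\log(1+B^4),\qquad I_j=I(\bx_j;h_j\bx_j+\bz).
\end{equation*}
The inputs are independent, so $I(\bx_1,\dots,\bx_K;\by)\le NC$. Fano's inequality for the messages other than $W_j$ gives
\begin{equation}\label{helper}
N(R_\Sigma-R_j)\le I\big((\bx_l)_{l\ne j};\by\big)+o(N)\le NC-I_j+o(N).
\end{equation}
Let $J_j=I(\bx_j;h_j\bx_j+\bz,\,g_j\bx_j+\bz_E)$. Then
\begin{equation*}
J_j-I_j=\mathsf h(g_j\bx_j+\bz_E\,|\,h_j\bx_j+\bz)-\mathsf h(\bz_E)\le\mathsf h(\bz_E-s_j\bz)-\mathsf h(\bz_E)\le N\kappa .
\end{equation*}
Exchanging the two outputs gives $J_j\le I(\bx_j;g_j\bx_j+\bz_E)+N\kappa$.

Fix $i$ and a set $S\ni i$ with $|S|=m$, and put $\by_S=\sum_{j\in S}h_j\bx_j+\bz$. Fano's inequality, with $\bx_{S^c}$ given to the receiver, and (\ref{secrecy}) imply
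\begin{align*}
N\sum_{j\in S}R_j&\le I(W_S;\by_S|\by_{E,S})+o(N)\\
&\le I(\bx_S;\by_S,\by_{E,S})-I(\bx_S;\by_{E,S})+o(N)\\
&\le\sum_{j\in S}J_j-I(\bx_i;g_i\bx_i+\bz_E)+o(N)\\
&\le\sum_{j\in S\setminus\{i\}}I_j+Nm\kappa+o(N).
\end{align*}
The third line uses the chain rule and the independence of the inputs. By (\ref{helper}), $I_j\le N(C-R_\Sigma+R_j)+o(N)$. After substitution, the terms $R_j$ with $j\in S\setminus\{i\}$ cancel, leaving $R_i\le(m-1)(C-R_\Sigma)+m\kappa$. This is (\ref{outer}).\hfill$\blacksquare$

\section{Conclusion}\label{sec6}
For almost all gains, we determined within a constant gap the secrecy capacity region of the GW-MAC with equal powers and up to $T\le K-2$ passively compromised users. Tolerating $T$ such users replaces the factor $K-1$ in the known s.d.o.f.\ formula by $K-T-1$. Coding over a number field that depends on the SNR lets any $K-T$ jamming codewords protect the uncompromised messages, and the bounded degree of the field keeps the loss constant. Finding a gap of practical size, and treating coalition structures other than thresholds, remain open.

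\section{Appendix}
\subsection{Proofs of Corollaries~\ref{cor1} and \ref{cor2}}
With $C$ and $\kappa$ as in Section~\ref{sec5}, put $C'=C+\frac{m}{m-1}\kappa$. Then (\ref{outer}) says that $(R_1,\dots,R_K)\in C'\mathcal D$. For $P\ge1$ we have $C'=L+O(1)$, and $\mathcal D\subseteq[0,1]^K$. So the outer bound is within $O(1)$ per user of the rates in Theorem~\ref{main}(a).

Adding the $K$ inequalities that define $\mathcal D$ gives $\sum_id_i\le\frac{K(m-1)}{K(m-1)+1}$, with equality at $\mathbf d^{\{1,\dots,K\}}$. This proves (\ref{sumcap}). For $1\le P<P_0$, all the quantities involved are bounded in terms of the gains. Corollary~\ref{cor2} follows on dividing by $L$ and letting $P\to\infty$. Taking $B=2,3,\dots$ covers almost all gains.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{approx}}
Changing the sign of $\theta_i$ affects neither ideals nor heights, so we may assume $s_i/s_K>0$. Put $\eta_i=(s_i/s_K)^K$ and $\boldsymbol\eta=(\eta_1,\dots,\eta_{K-1})$; note that $\eta_K=1$. A null set of values of $\boldsymbol\eta$ corresponds to a null set of gains. In particular, we may assume that $\eta_1$ is transcendental. We approximate $\boldsymbol\eta$ by an algebraic point and then take $K$-th roots. Below, $o(1)$ refers to $P\to\infty$ with the gains fixed.

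There are $M=\binom{D-1}{K-1}-1$ nonconstant monomials of degree at most $D-K$ in $K-1$ variables. Since $M$ grows like $D^{K-1}$, we can fix $D=D(K)>K$ with
\begin{equation*}
M-1\ge32K(K+1)(KD)^{K-2}.
\end{equation*}
Define
\begin{equation}\label{XY}
X=P^{1/(4(K+1)(KD)^{K-2})},\qquad Y=X^{1/(8K)},\qquad\text{so that}\quad Y^{1-M}\le1/P .
\end{equation}

\smallskip\noindent\textit{Step 1: Polynomial values are dense.}
We claim that, for almost every $\boldsymbol\eta$ and all large $P$, each $y\in[0,1]$ admits an integer polynomial $f$ of degree at most $D-K$, with coefficients bounded by $Y^2$, such that
\begin{equation}\label{dense}
|f(\boldsymbol\eta)-y|\le1/P .
\end{equation}
Let $f_1,\dots,f_M$ denote the coefficients of the nonconstant monomials of $f$, and put $\varepsilon=1/(2M)$. Kleinbock and Margulis \cite[Theorem~A]{km} proved that a manifold parametrized by analytic functions which, together with $1$, are linearly independent over $\mathbb R$ is extremal. For the monomials, this gives, for almost every $\boldsymbol\eta$, a constant $c_{\boldsymbol\eta}>0$ with
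\begin{equation}\label{KM}
|f(\boldsymbol\eta)|\ge c_{\boldsymbol\eta}\big(\max_l|f_l|\big)^{-M-\varepsilon/2}
\end{equation}
for all nonconstant integer $f$ of degree at most $D-K$.

The vectors $(Y^Mf(\boldsymbol\eta),f_1/Y,\dots,f_M/Y)$ form a lattice of covolume one in $\mathbb R^{M+1}$. A nonzero vector of sup-norm below $Y^{-\varepsilon}$ would contradict (\ref{KM}) for large $Y$. By Minkowski's second theorem, the product of the successive minima is at most one, so the last is at most $Y^{M\varepsilon}=Y^{1/2}$. Thus some lattice point lies within $(M+1)Y^{1/2}$ of $(Y^My,0,\dots,0)$. Its polynomial has coefficients $O(Y^{3/2})$ and satisfies $|f(\boldsymbol\eta)-y|\le Y^{1-M}$ for large $Y$. This proves the claim.

\smallskip\noindent\textit{Step 2: An algebraic point near $\boldsymbol\eta$.}
There are primes $p_i=(1+o(1))X\eta_i^D$, $1\le i\le K$, with no integer relation $\sum_ik_ip_i=0$ satisfying $0<\max_i|k_i|\le Y^4$. To see this, draw the $p_i$ independently and uniformly from sets of at least $X/\log^2X$ primes of the required size, which exist by the prime number theorem. Each of the $O(X^{1/2})$ relations then has probability at most $(\log^2X)/X$. In particular, the chosen $p_i$ are distinct.

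Consider the lattice
\begin{equation*}
\Gamma=\mathbb Z^{K-1}+\mathbb Z\cdot(p_1,\dots,p_{K-1})/p_K .
\end{equation*}
A vector of its dual is an integer vector $(k_i)_{i<K}$ with $p_K\mid\sum_{i<K}k_ip_i$. It extends to a relation among the $p_i$ of comparable size. So nonzero dual vectors have length at least a constant times $Y^4$. By Mahler's transference theorem \cite[Ch.~VIII]{cassels}, the last minimum of a lattice times the first minimum of its dual is bounded in terms of the dimension. Hence $\Gamma$ contains independent vectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{K-1}$ of length $O(Y^{-4})$.

Define real numbers $y_l$ by
\begin{equation*}
\sum_ly_l\boldsymbol\gamma_l=\Big(\frac{\eta_i^D-p_i/p_K}{\eta_1\cdots\eta_{K-1}}\Big)_{i<K}.
\end{equation*}
This vector is $o(1)$. Let $f^{(l)}$ satisfy (\ref{dense}) for the fractional part of $y_l$, and put
\begin{equation*}
(\psi_1,\dots,\psi_{K-1})=\sum_l\big(\lfloor y_l\rfloor+f^{(l)}\big)\boldsymbol\gamma_l .
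\end{equation*}
Each coefficient vector of this polynomial map lies in $\Gamma$ and has size $o(1)+O(Y^{-2})=o(1)$. Consider the system
\begin{equation}\label{system}
U_i^D-\frac{p_i}{p_K}-U_1\cdots U_{K-1}\,\psi_i(U_1,\dots,U_{K-1})=0,\qquad i<K .
\end{equation}
Its left side is $O(1/P)$ at $\boldsymbol\eta$. It converges coefficientwise to $(U_i^D-\eta_i^D)_{i<K}$, whose Jacobian at $\boldsymbol\eta$ is invertible. By the contraction principle, (\ref{system}) has a real solution with
\begin{equation}\label{close}
\omega_i=\eta_i+O(1/P),\qquad i<K .
\end{equation}

The last term in (\ref{system}) has degree less than $D$ and coefficients $o(1)$. The equation for the coordinate of largest modulus shows that all complex solutions are bounded. They therefore satisfy $|U_i|=\eta_i+o(1)$. A bounded complex affine variety is finite, so by B\'ezout's theorem there are at most $D^{K-1}$ solutions. The system has rational coefficients. Hence $F_0=\mathbb Q(\omega_1,\dots,\omega_{K-1})\subset\mathbb R$ has degree at most $D^{K-1}$, and
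\begin{equation}\label{conj}
|\sigma\omega_i|=\eta_i+o(1)\qquad\text{for every embedding }\sigma\text{ of }F_0 .
\end{equation}

Put $\omega_K=1$ and $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$. By the definition of $\Gamma$, we can write $\psi_i=\phi_i-(p_i/p_K)\phi_K$ with integer polynomials $\phi_1,\dots,\phi_K$ of degree at most $D-K$. Homogenize them to degree $D-K$ with a variable $U_K$, and define $\Phi_i=U_i^D-U_1\cdots U_K\,\phi_i$. Then (\ref{system}) implies that
\begin{equation}\label{prop}
p_j\Phi_i=p_i\Phi_j\qquad(1\le i,j\le K)
\end{equation}
at every scalar multiple of $\boldsymbol\omega$.

\smallskip\noindent\textit{Step 3: The numerators are coprime and squarefree.}
Let $\mathfrak d$ be the fractional ideal of $F_0$ generated by the $\omega_i$, and put $\fb_i=\omega_i\mathfrak d^{-1}$. These ideals are integral, no prime divides all of them, and $(\omega_i)=\fb_i\fb_K^{-1}$.

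Suppose $\fp\mid\fb_i$, and choose $j$ with $\fp\nmid\fb_j$. The point $\boldsymbol\omega/\omega_j$ is $\fp$-integral, and its $i$-th coordinate vanishes modulo $\fp$. At this point $\Phi_i\equiv0$ and $\Phi_j\equiv1$, so (\ref{prop}) gives $\fp\mid p_i$. Since the $p_i$ are distinct, the $\fb_i$ are pairwise coprime.

Now fix $i$ and any $j\ne i$. Put $\boldsymbol\omega'=\boldsymbol\omega/\omega_j$ and $\mathcal R=\mathbb Z[\omega_1',\dots,\omega_K']$. In $\mathcal R/(\omega_i')$, the identities (\ref{prop}) give $p_i=0$ and $p_j(\omega_l')^D=p_l$ for $l\ne i,j$. So $\mathcal R/(\omega_i')$ is a quotient of
\begin{equation*}
\mathbb F_{p_i}[U_l:l\ne i,j]\,\big/\,(U_l^D-p_l/p_j:l\ne i,j).
\end{equation*}
For large $P$ we have $p_i>D$, so these polynomials are separable. Thus $\mathcal R/(\omega_i')$ is a product of fields and has at most $p_i^{D^{K-2}}$ elements.

Let $\fp\mid\fb_i$. Then $\fp\nmid\fb_j$, so $\mathcal R$ lies in the local ring of $F_0$ at $\fp$. Let $\mathfrak m$ be the prime of $\mathcal R$ below $\fp$. It contains $\omega_i'$, and $\mathcal R_{\mathfrak m}/(\omega_i')$ is a field. Hence $\mathcal R_{\mathfrak m}$ is a Noetherian local domain with maximal ideal $(\omega_i')\neq0$, that is, a discrete valuation ring. Its fraction field is $F_0$, so it equals the local ring at $\fp$.

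It follows that $\ord_\fp\fb_i=\ord_\fp\omega_i'=1$. It also follows that distinct primes $\fp\mid\fb_i$ give distinct ideals $\mathfrak m$, so their residue fields are distinct factors of $\mathcal R/(\omega_i')$. Therefore $\fb_i$ is squarefree and $\Nm\fb_i\le p_i^{D^{K-2}}$.

If $\fb_K=(1)$, then $\omega_1$ is an algebraic integer of bounded degree with bounded conjugates. Such numbers form a finite set independent of $P$. As $\eta_1$ is transcendental, (\ref{close}) excludes this for large $P$. Thus
\begin{equation}\label{normb}
p_K\le\Nm\fb_K\le p_K^{D^{K-2}} .
\end{equation}

\smallskip\noindent\textit{Step 4: Properties (A1)--(A3).}
Let $\theta_i=\omega_i^{1/K}>0$ and $F=F_0(\theta_1,\dots,\theta_{K-1})$. Then $[F:F_0]\le K^{K-1}$ and $\nu\le(KD)^{K-1}$. Put $\fa_i=\theta_i(\sum_j\theta_j\OO)^{-1}$. Then $\theta_i\OO=\fa_i\fa_K^{-1}$. Comparing valuations gives $\fa_i^K=\fb_i\OO$, so the $\fa_i$ are pairwise coprime. Properties (A1) and (A2) follow from (\ref{close}) and (\ref{conj}).

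Write $\rho_0=\frac1K\log\Nm\fb_K$, so that $\rho=[F:F_0]\rho_0$. By (\ref{normb}),
\begin{equation*}
\tfrac1K\log p_K\le\rho\le(KD)^{K-2}\log p_K .
\end{equation*}
By (\ref{XY}), $\log p_K=(1+o(1))L/(2(K+1)(KD)^{K-2})$. This gives (A3).

\smallskip\noindent\textit{Step 5: Property (A4).}
Fix $S$ with $|S|=m$, and let $E$ be the Galois closure of $F$ over $\mathbb Q$. Among the nonzero subspaces $V$ of $\{x\in E^S:\sum_i\theta_ix_i=0\}$, consider those that minimize $\hgt_E(V)/\dim V$. A minimizer exists by (H1). By (H3), the sum of two minimizers is a minimizer. So there is a unique largest minimizer $V_*$, of some dimension $j\le m-1$.

Put $Z=\diag(\theta_i)V_*$, a subspace of $\{x:\sum_ix_i=0\}$. For $\tau\in\mathrm{Gal}(E/F_0)$, the space
\begin{equation*}
\diag(\theta_i)^{-1}\tau Z=\diag(\tau\theta_i/\theta_i)\,\tau V_*
\end{equation*}
lies in $\{x:\sum_i\theta_ix_i=0\}$. Each $\tau\theta_i/\theta_i$ is a root of unity, so this space has the same height and dimension as $V_*$. It therefore equals $V_*$, which means that $\tau Z=Z$. By Galois descent, $Z$ has a basis over $F_0$. Let $w_I\in F_0$ be the minors of that basis, and put $\zeta=\hgt_{F_0}(Z)\ge0$.

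For a prime $\fp$ of $F_0$ and $w_I\ne0$, define the nonnegative integer
\begin{equation*}
e_{\fp,I}=\ord_\fp w_I-\min_{I'}\ord_\fp w_{I'} .
\end{equation*}
The product formula for $w_I$ gives
\begin{equation}\label{product}
\sum_\fp e_{\fp,I}\log\Nm\fp\le\zeta .
\end{equation}
The minors of $V_*$ are $w_I/\prod_{i\in I}\theta_i$. Every extension of $\ord_\fp$ to $E$ takes the value $(\ord_\fp\fb_i-\ord_\fp\fb_K)/K$ at $\theta_i$. Inserting this in (\ref{height}), and using (A2) for the sum over embeddings, we obtain
\begin{equation}\label{formula}
\frac{\hgt_E(V_*)}{[E:F_0]}=\zeta-j\rho_0+\sum_\fp\Delta_\fp\log\Nm\fp+O(1),
\end{equation}
where
\begin{equation*}
\Delta_\fp=\max_{I:\,w_I\ne0}\Big(\frac1K\sum_{i\in I}\ord_\fp\fb_i-e_{\fp,I}\Big)\ge0 .
\end{equation*}

The space $Z$ has dimension $j$ and lies in $\{\sum_ix_i=0\}$. So at least $j+1$ coordinates are not identically zero on it. Choose exactly $j+1$ such indices $i$. For each, choose $I(i)\ni i$ with $w_{I(i)}\ne0$. If $\fp\mid\fb_i$, then
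\begin{equation*}
\Delta_\fp\ge(1-e_{\fp,I(i)})/K .
\end{equation*}
Indeed, if $e_{\fp,I(i)}=0$ we take $I=I(i)$ in the maximum, and otherwise the right side is at most zero.

The $\fb_i$ are squarefree and pairwise coprime, and $\frac1K\log\Nm\fb_i=\rho_0+O(1)$ by (\ref{conj}). Summing over the primes of the chosen $\fb_i$ and using (\ref{product}) gives
\begin{equation*}
\sum_\fp\Delta_\fp\log\Nm\fp\ge(j+1)\Big(\rho_0-\frac\zeta K\Big)-O(1).
\end{equation*}
Since $j+1\le K$, (\ref{formula}) now yields $\hgt_E(V_*)/[E:F_0]\ge\rho_0-O(1)$. For any nonzero $V$ as in (A4), the minimality of $V_*$ and (H1) give
\begin{equation*}
\frac{\hgt_F(V)}{\dim V}\ge\frac{\hgt_E(V_*)}{[E:F]\,(m-1)}\ge\frac{[F:F_0]\,(\rho_0-O(1))}{m-1}=\frac\rho{m-1}-O(1).
\end{equation*}
This completes the proof of Lemma~\ref{approx}.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{count}}
The field $F$ and the power $P$ are fixed while $Q\to\infty$. The number of lattice points in a large dilate of a fixed convex body is asymptotic to its volume divided by the covolume. Hence, for each of the finitely many pairs $(\fc,r)$ used below and all large $Q$,
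\begin{equation}\label{volume}
\log|\fc[rQ]|=\lambda-\log\Nm\fc+O(1).
\end{equation}
Likewise, the number of $x\in\fa_A^{-1}[4KQ]$ with $|x|\le2BQ/\sqrt P$ is at most $2^{\lambda+|A|\rho-L+O(1)}$.

Draw $G$ uniformly. By the choice of $\fq$, a nonzero vector in $\fa^{-1}[r_0Q]^n$ is nonzero modulo $\fq$, so it lies in $\mathcal M$ with probability $q^{-k}$. For $n\ge\log q$ we have $q^{k}=2^{n(\lambda-\mu)+O(n)}$.

\smallskip\noindent\textit{Counts in (C1).}
For every $G$, at least $q^{-k}|\fc[Q/2]|^n$ points of $\fc[Q/2]^n$ share a syndrome. Their differences from one of them lie in $\Lambda(\fc,1)$. With (\ref{volume}), this proves the lower bound. Also, since $\mu-\log\Nm\fc\ge0$,
\begin{equation*}
\mathbb E|\Lambda(\fc,r_0)|\le1+q^{-k}|\fc[r_0Q]|^n\le2^{n(\mu-\log\Nm\fc)+O(n)} .
\end{equation*}

\smallskip\noindent\textit{Count in (C2).}
Its expectation is at most $1+2^{n(\mu+|A|\rho)-n'L+O(n)}$, which is $2^{O(n)}$ by (\ref{nprime}).

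\smallskip\noindent\textit{Counts in (C3).}
Let $\mathcal V_Q$ be the finite set of subspaces of $\{x\in F^S:\sum_i\theta_ix_i=0\}$ that are spanned by vectors of $\OO[2Q]^S$. We claim that, for large $Q$, every $V\in\mathcal V_Q$ of dimension $j$ satisfies
\begin{equation}\label{section}
\log|V\cap\OO[2Q]^S|\le j(\lambda-\mu)+O(1).
\end{equation}
The points counted lie in a ball of radius $O(Q)$ in dimension $j\nu$. For a fixed $V$ and large $Q$, (H2) bounds the left side by $j\lambda-\hgt_F(V)+O(1)$, and (A4) gives (\ref{section}).

It remains to make the threshold on $Q$ uniform in $V$. Multiply a basis of $V$ taken from $\OO[2Q]^S$ by an integral basis of $F$. This gives $j\nu$ independent vectors of $V\cap\OO^S$ with length at most $c_FQ$, where $c_F$ does not depend on $Q$ or $V$. So this lattice has a fundamental domain within distance $j\nu c_FQ$ of the origin. Comparing volumes gives
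\begin{equation*}
\log|V\cap\OO[2Q]^S|\le j\lambda-\hgt_F(V)+c_F' ,
\end{equation*}
with $c_F'$ independent of $Q$ and $V$. This proves (\ref{section}) whenever $\hgt_F(V)\ge m\mu+c_F'$. By (H1), the remaining subspaces form a finite set independent of $Q$, and the claim follows.

View a tuple $(\bx_i)_{i\in S}$ of vectors in $\OO[2Q]^n$ with $\sum_i\theta_i\bx_i=0$ as the columns of an $n\times m$ matrix. Its row space is some $V\in\mathcal V_Q$, say of dimension $j$. By the choice of $\fq$, the matrix also has rank $j$ modulo $\fq$. So all its columns lie in $\mathcal M$ with probability $q^{-kj}$. By (\ref{section}), the expected count in (C3) is at most
\begin{equation*}
\sum_{V\in\mathcal V_Q}|V\cap\OO[2Q]^S|^n\,q^{-k\dim V}\le|\mathcal V_Q|\,2^{O(n)} .
\end{equation*}
This is $2^{O(n)}$ once $n\ge\log|\mathcal V_Q|$.

We have bounded the expectations of at most $K+2+2^K$ counts. By Markov's inequality, some $G$ keeps each count below $K+3+2^K$ times its expectation. This $G$ satisfies (C1)--(C3).\hfill$\blacksquare$
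\end{document}
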